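\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbf X}
\newcommand{\U}{\mathbf U}
\newcommand{\G}{\mathbf G}
\newcommand{\A}{\mathbf A}
\newcommand{\M}{\mathbf M}
\newcommand{\I}{\mathbf I}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\w}{\mathbf w}
\newcommand{\g}{\mathbf g}
\newcommand{\ba}{\mathbf a}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\br}{\mathbf r}
\newcommand{\zero}{\mathbf 0}

\title{A leave-one-out proof of the loss bound\\ for leveraged volume sampling}
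\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose we must solve an $n\times d$ least squares problem after seeing only $k$
of its responses. Derezi\'nski, Warmuth and Hsu proved that \emph{leveraged volume
sampling} gives an unbiased estimate of the solution, and that with
$k=O(d\log(d/\delta)+d/(\epsilon\delta))$ its loss is within a factor $1+\epsilon$
of the optimum with probability $1-\delta$. Their proof and its later
simplifications control the smallest eigenvalue of the sampled covariance matrix
by matrix concentration.

We give an elementary proof in which no eigenvalue is estimated. Comparing the
estimator with its leave-one-out versions shows that the expected relative excess
loss $f_k$ satisfies $f_k\le(1-\frac1{2d})f_{k-1}+\frac1{k-d}$. Since $f_d\le d$,
the theorem follows, with an explicit constant. The same argument gives the
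stronger in-expectation form of the theorem and covers approximate leverage scores.
It uses only Cramer's rule, the matrix determinant lemma, the Cauchy--Binet
formula, and the Cauchy--Schwarz and Markov inequalities.
\end{abstract}

\section{Introduction}

Consider a regression task in which all $n$ input points in $\R^d$ are known and
every response has to be paid for. We would like to buy few responses and still
find a weight vector whose square loss on the whole dataset is close to the
minimum. We would also like this vector to be an unbiased estimate of the least
squares solution, so that independent runs can be averaged.

Derezi\'nski, Warmuth and Hsu~\cite{dwh18} met both goals with \emph{leveraged
volume sampling}, which tilts i.i.d.\ leverage score sampling by the determinant
of the sampled covariance matrix. Their main result
\cite[Theorem~3 and Corollary~10]{dwh18} says that the resulting least squares
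estimator is unbiased and that, for an absolute constant $C$, a sample of size
\begin{equation}\label{eq:size}
k\ \ge\ C\Big(d\ln\frac d\delta+\frac d{\epsilon\delta}\Big)
\end{equation}
brings its loss within a factor $1+\epsilon$ of the optimum with probability at
least $1-\delta$.

The determinant makes the sampled points dependent, and this is what makes the
loss bound hard. The original proof establishes two properties of the dependent
sample. Approximate matrix multiplication is derived from the pairwise marginals
and an inequality for Hadamard products. A subspace embedding is derived from a
two-stage coupling with sampling without replacement, a matrix Chernoff bound, and
a tail bound for sums of geometric variables.

We show that neither property is needed. The estimator for $k$ points is a
weighted average of its $k$ leave-one-out estimators. Hence the expected loss
drops, from size $k-1$ to size $k$, by exactly the variance of those estimators. To
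bound this variance from below, we look at the predictions on the deleted point.
It is a fresh test point for the leave-one-out estimator, so there it reveals that
estimator's full error. It is a training point for the size $k$ estimator, whose
error on the training points is small by a direct computation. The two predictions
must therefore differ for as long as the loss is large. This gives a scalar
recursion, whose solution is the sample size \eqref{eq:size}.

\paragraph{Related work.}
The simplest earlier proof that we know is in the journal paper~\cite{dwh22}. It
uses the fact, from~\cite{dwh19}, that the sample is a random shuffle of a size $d$
volume sample and $k-d$ i.i.d.\ points. This removes the coupling, because matrix
concentration can be applied to the i.i.d.\ part. A second moment bound for the
sampled matrix product is still required. That paper also strengthens the theorem
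to a bound in expectation for $k=O(d\log d+d/\epsilon)$, through a separate
analysis of the event that the embedding fails. The related bounds
of~\cite{dcmw19,nm23} rest on the same decomposition and on matrix concentration.
We use no decomposition, no concentration and no split into good and bad events.
The order of our sample size is that of~\cite{dwh18,dwh22}; the contribution is
the proof.

Several of our ingredients are known, and we reprove each in a few lines. The
averaging identity (Lemma~\ref{l:delete}) underlies the reverse iterative sampling
of Derezi\'nski and Warmuth~\cite{dw17,dw18} and is a form of the determinantal
formula for least squares in~\cite{bt90}. The bound for $k=d$
(Lemma~\ref{l:start}) is also from~\cite{dw17,dw18}. Expected adjugates are a tool
of~\cite{dwh19,dwh22}, and leave-one-out updates are standard in random design
regression (see, e.g.,~\cite{mourtada}). Rhee, Byun and Seo~\cite{rbs26} combine
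row deletion with the law of total covariance for standard volume sampling. Our
lower bound on the length of a step by its component along one sampled row is
borrowed from the analysis of the randomized Kaczmarz method by Strohmer and
Vershynin~\cite{sv09}; see also~\cite{egw24}, where averaging Kaczmarz iterates
gives an exponential term plus a $1/k$ term. What is new, to our knowledge, is the
recursion of Lemma~\ref{l:recursion} and its derivation from the training error
bound~\eqref{eq:train}.

\paragraph{Outline and contributions.}
Section~\ref{s:setting} defines the estimator and normalizes the problem. In
Section~\ref{s:rescaled}, one identity for adjugates gives unbiasedness, the
training error bound and the averaging identity. Section~\ref{s:loss} derives the
recursion and obtains \eqref{eq:size} with $C=13$. It ends with a small example,
not needed for the proof, showing that the logarithm in the expected loss bound is
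necessary for this estimator. Section~\ref{s:conclusion} recalls an open problem.

\section{Subsampling for linear regression}\label{s:setting}

We first recall the sampling scheme of~\cite{dwh18}, and then express all of its
expectations in terms of i.i.d.\ isotropic points.

\subsection{Setting}

Let $\X\in\R^{n\times d}$ have rank $d$ and nonzero rows
$\x_1^\top,\dots,\x_n^\top$, and let $\y\in\R^n$ be arbitrary. Write
\[
L(\w)=\|\X\w-\y\|^2,\qquad \w^*=\argmin_\w L(\w),\qquad L^*=L(\w^*).
\]
Fix a probability vector $q=(q_1,\dots,q_n)$ with positive entries. Throughout, the
sample size satisfies $k\ge d$. In \emph{$q$-rescaled volume sampling} we draw a
sequence $\pi\in[n]^k$ and form the estimator $\w_\pi^*$ according to
\begin{equation}\label{eq:law}
\Pr(\pi)\ \propto\ \det\Big(\sum_{t=1}^k\frac{\x_{\pi_t}\x_{\pi_t}^\top}{q_{\pi_t}}\Big)
\prod_{t=1}^kq_{\pi_t},
\qquad
\w_\pi^*=\argmin_\w\sum_{t=1}^k\frac{(\x_{\pi_t}^\top\w-y_{\pi_t})^2}{q_{\pi_t}}.
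\end{equation}
The minimizer is unique whenever $\Pr(\pi)>0$. The leverage scores
$l_i=\x_i^\top(\X^\top\X)^{-1}\x_i$ sum to $d$, so
\[
R:=\max_i\frac{l_i}{q_i}\ \ge\ d.
\]
\emph{Leveraged volume sampling} is the choice $q_i=l_i/d$, for which $R=d$.

\subsection{Reduction to isotropic points}

Let $\U=\X(\X^\top\X)^{-1/2}$, with rows $\bu_i^\top$, and let $\br=\y-\X\w^*$.
Then $\U^\top\U=\I$, $\U^\top\br=\zero$, $\|\br\|^2=L^*$ and $\|\bu_i\|^2=l_i$.
The rescaled sample consists of the pairs
\[
\ba_t=\frac{\bu_{\pi_t}}{\sqrt{q_{\pi_t}}},\qquad
b_t=\frac{r_{\pi_t}}{\sqrt{q_{\pi_t}}},\qquad t=1,\dots,k.
\]
We write $\E$ for expectation under \eqref{eq:law}, and $\E_q$ for expectation
when $\pi_1,\dots,\pi_k$ are i.i.d.\ from $q$. Under $\E_q$ the pairs are i.i.d., and
\begin{equation}\label{eq:iso}
\E_q[\ba_t\ba_t^\top]=\I,\qquad \E_q[\ba_tb_t]=\zero,\qquad
\E_q[b_t^2]=L^*,\qquad \|\ba_t\|^2\le R.
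\end{equation}
Define
\[
\G=\sum_{t}\ba_t\ba_t^\top,\qquad \g=\sum_t\ba_tb_t,\qquad
D=\det\G,\qquad \bv=\G^+\g,\qquad Z_k=\E_q[D].
\]
The normal equations $\G\bv=\g$ hold even when $\G$ is singular. We have $Z_k>0$
because $\X$ has rank $d$. The determinant in \eqref{eq:law} equals
$D\det(\X^\top\X)$, so for every function $h$ of $\pi$,
\begin{equation}\label{eq:tilt}
\E[h]=\E_q[D\,h]/Z_k.
\end{equation}
Substituting $\mathbf z=(\X^\top\X)^{1/2}(\w-\w^*)$ turns $\X\w-\y$ into
$\U\mathbf z-\br$ and the sampled objective into
$\sum_t(\ba_t^\top\mathbf z-b_t)^2$. Thus, whenever $D>0$,
\begin{equation}\label{eq:excess}
\bv=(\X^\top\X)^{1/2}(\w_\pi^*-\w^*)\qquad\text{and}\qquad
L(\w_\pi^*)=L^*+\|\bv\|^2.
\end{equation}

\section{Rescaled volume sampling: leaving one point out}\label{s:rescaled}

Let $\G_{-t}$, $D_{-t}$ and $\bv_{-t}$ denote the quantities above computed without
the $t$-th pair. Under $\E_q$ they are independent of $(\ba_t,b_t)$. Recall that
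the adjugate satisfies $\adj(\M)\M=\det(\M)\I$ for every square $\M$. Both results
of this section come from the identity
\begin{equation}\label{eq:key}
\adj(\G)\,\ba_t=\adj(\G_{-t})\,\ba_t.
\end{equation}
To see it, note that the $j$-th entry of $\adj(\M)\ba_t$ is the determinant of $\M$
with its $j$-th column replaced by $\ba_t$. Passing from $\G_{-t}$ to $\G$ adds
multiples of $\ba_t$ to the other columns, which leaves that determinant unchanged.

The first result says that the estimator is unbiased and that its total error on
the $k$ sampled points stays bounded as $k$ grows.

\begin{theorem}\label{t:unbiased}
For every $q$ and $k\ge d$, rescaled volume sampling satisfies $\E[\w_\pi^*]=\w^*$ and
\begin{equation}\label{eq:train}
\E\Big[\sum_{t=1}^k(\ba_t^\top\bv)^2\Big]\ \le\ R\,L^*.
\end{equation}
\end{theorem}

The second says that $\bv$ is a weighted average of its leave-one-out versions. It
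involves no randomness.

\begin{lemma}\label{l:delete}
For every sequence $\pi\in[n]^k$, we have $0\le D_{-t}\le D$ for all $t$, and
\[
\sum_tD_{-t}=(k-d)\,D,\qquad\qquad \sum_tD_{-t}\,(\bv_{-t}-\bv)=\zero.
\]
\end{lemma}

Applying $\E_q$ to the first sum gives the only relation between normalizing
constants that we need:
\begin{equation}\label{eq:Z}
k\,Z_{k-1}=(k-d)\,Z_k\qquad\text{for }k>d.
\end{equation}

\subsection{Proof of Theorem~\ref{t:unbiased}}

Expand $D\bv=\adj(\G)\g$ and $D\I=\adj(\G)\G$ using \eqref{eq:key}:
\[
D\bv=\sum_t\adj(\G_{-t})\,\ba_tb_t,\qquad\qquad
D\I=\sum_t\adj(\G_{-t})\,\ba_t\ba_t^\top.
\]
Now apply $\E_q$, using independence and \eqref{eq:iso}. The first formula gives
$\E_q[D\bv]=\zero$, which is unbiasedness by \eqref{eq:tilt} and
\eqref{eq:excess}. In the second, the $k$ terms have equal means, so
$\E_q[\adj(\G_{-t})]=\frac{Z_k}k\,\I$. Next,
\[
D\sum_t(\ba_t^\top\bv)^2=D\,\bv^\top\G\bv=\g^\top(D\bv)
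=\sum_{s,t}b_s\ba_s^\top\adj(\G_{-t})\,\ba_tb_t.
\]
A term with $s\ne t$ has mean zero, because $\ba_tb_t$ is centered and independent
of the other factors. Each of the $k$ terms with $s=t$ has mean
$\frac{Z_k}k\,\E_q[b_t^2\|\ba_t\|^2]\le\frac{Z_k}k\,RL^*$. Dividing by $Z_k$ proves
\eqref{eq:train}.\qed

\subsection{Proof of Lemma~\ref{l:delete}}

The inequalities follow from $\zero\preceq\G_{-t}\preceq\G$. By the matrix
determinant lemma, $D_{-t}=D-\ba_t^\top\adj(\G)\ba_t$, and the subtracted terms sum
to $\tr(\adj(\G)\G)=dD$. This proves the first identity.

For the second, the normal equations for $\bv_{-t}$ and $\bv$ give
\[
\G_{-t}(\bv_{-t}-\bv)=(\g-\ba_tb_t)-(\g-\ba_t\ba_t^\top\bv)=\ba_t(\ba_t^\top\bv-b_t).
\]
Multiply by $\adj(\G_{-t})$ and use \eqref{eq:key} to get
$D_{-t}(\bv_{-t}-\bv)=\adj(\G)\,\ba_t(\ba_t^\top\bv-b_t)$. The right-hand sides sum
to $\adj(\G)(\G\bv-\g)=\zero$.\qed

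\section{Leveraged volume sampling: a recursion for the loss}\label{s:loss}

Denote the expected excess loss at sample size $k$ by
\[
F_k:=\E[L(\w_\pi^*)]-L^*=\E_q\big[D\,\|\bv\|^2\big]/Z_k.
\]
Our bound on $F_k$ depends on $q$ only through $R$, and it is best for the leverage
score distribution.

\begin{theorem}\label{t:loss}
For every $q$ and $k\ge d$, rescaled volume sampling satisfies
\[
F_k\ \le\ \Big(\frac{4R}{k-d+1}+d\,e^{-(k-d)/(4R)}\Big)L^*.
\]
\end{theorem}

We prove it from two lemmas. The first is the main step of the paper.

\begin{lemma}\label{l:recursion}
For $k>d$, we have $F_k\le F_{k-1}$ and
\[
F_k\ \le\ \Big(1-\frac1{2R}\Big)F_{k-1}+\frac{L^*}{k-d}.
\]
\end{lemma}

\begin{proof}
Expanding the squares and using Lemma~\ref{l:delete},
\[
\sum_tD_{-t}\|\bv_{-t}-\bv\|^2=\sum_tD_{-t}\|\bv_{-t}\|^2-(k-d)\,D\,\|\bv\|^2.
\]
Since $\E_q[D_{-t}\|\bv_{-t}\|^2]=Z_{k-1}F_{k-1}$, applying $\E_q$ and \eqref{eq:Z}
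gives
\begin{equation}\label{eq:drop}
\E_q\Big[\sum_tD_{-t}\|\bv_{-t}-\bv\|^2\Big]=(k-d)\,Z_k\,(F_{k-1}-F_k).
\end{equation}
In particular, $F_k\le F_{k-1}$. To bound the left side from below, use
Cauchy--Schwarz and the inequality $(\alpha-\beta)^2\ge\frac12\alpha^2-\beta^2$:
\[
R\,\|\bv_{-t}-\bv\|^2\ \ge\ (\ba_t^\top\bv_{-t}-\ba_t^\top\bv)^2
\ \ge\ \tfrac12(\ba_t^\top\bv_{-t})^2-(\ba_t^\top\bv)^2.
\]
Multiply by $D_{-t}$, sum over $t$ and apply $\E_q$. The point $\ba_t$ is isotropic
and independent of $(D_{-t},\bv_{-t})$, so
\[
\sum_t\E_q\big[D_{-t}(\ba_t^\top\bv_{-t})^2\big]
=\sum_t\E_q\big[D_{-t}\|\bv_{-t}\|^2\big]=(k-d)\,Z_kF_{k-1}.
\]
By $D_{-t}\le D$ and \eqref{eq:train}, we also have
$\sum_t\E_q[D_{-t}(\ba_t^\top\bv)^2]\le Z_kRL^*$. Together with \eqref{eq:drop},
these give
\[
R\,(k-d)\,Z_k\,(F_{k-1}-F_k)\ \ge\ \tfrac12(k-d)\,Z_kF_{k-1}-Z_kRL^*.
\]
Dividing by $R(k-d)Z_k$ finishes the proof.
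\end{proof}

\begin{lemma}\label{l:start}
$F_d\le d\,L^*$.
\end{lemma}

\begin{proof}
Let $k=d$. For $\M\in\R^{n\times d}$, let $\M_\pi$ be the square matrix formed by
the rows $\pi_1,\dots,\pi_d$ of $\M$. Let $\U^{(j)}$ be $\U$ with its $j$-th column
replaced by $\br$. We have $D\prod_tq_{\pi_t}=\det(\U_\pi)^2$. If this is nonzero,
then $\bv$ solves $\U_\pi\bv=\br_\pi$, and Cramer's rule gives
$v_j=\det(\U^{(j)}_\pi)/\det(\U_\pi)$. By the Cauchy--Binet formula
$\sum_{\pi\in[n]^d}\det(\M_\pi)^2=d!\det(\M^\top\M)$,
\[
\E[v_j^2]\ \le\ \frac{\sum_\pi\det(\U_\pi^{(j)})^2}{\sum_\pi\det(\U_\pi)^2}
=\frac{\det(\U^{(j)\top}\U^{(j)})}{\det(\U^\top\U)}=L^*,
\]
where the last step holds because $\br$ is orthogonal to the orthonormal columns of
$\U$. Sum over $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:loss}]
Put $m=k-d$, $\;k_0=d+\lfloor m/2\rfloor$, $\;\rho=1-\frac1{2R}$ and
$c=\frac{4RL^*}{m+1}$. For $k_0<j\le k$ we have $j-d\ge\frac{m+1}2$, so
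$\frac{L^*}{j-d}\le(1-\rho)c$. Lemma~\ref{l:recursion} then gives
$F_j-c\le\rho\,(F_{j-1}-c)$. Iterating, and using $F_{k_0}\le F_d\le dL^*$ and
$k-k_0\ge m/2$,
\[
F_k-c\ \le\ \rho^{\,k-k_0}F_{k_0}\ \le\ d\,e^{-m/(4R)}L^*.\qedhere
\]
\end{proof}

\subsection{Tail bounds}

The loss bound of~\cite{dwh18} now follows from Markov's inequality.

\begin{corollary}\label{c:main}
For every $q$ and $k\ge\max\{d,\,10R\ln d\}$, we have
$\E[L(\w_\pi^*)]\le(1+\frac{13R}k)L^*$. In particular, let $\epsilon>0$ and
$0<\delta<1$, and draw $\pi$ by leveraged volume sampling of size $k\ge d$ with
\[
k\ \ge\ 13\Big(d\ln d+\frac d{\epsilon\delta}\Big).
\]
Then $\E[\w_\pi^*]=\w^*$, and $L(\w_\pi^*)\le(1+\epsilon)L(\w^*)$ with probability
at least $1-\delta$.
\end{corollary}

\begin{proof}
We bound the two terms in Theorem~\ref{t:loss}. Since $d-1\le d\ln d\le k/10$, the
first is at most $5R/k$. For the second, put $x=\frac{k-d}{8R}$. Then $x\ge\ln d$:
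this is trivial for $d=1$, and otherwise it follows from $d\le2R\ln d$. Hence
\[
d\,e^{-2x}\ \le\ e^{-x}\ \le\ \frac1{1+x}\ \le\ \frac{8R}k,
\]
which proves the first claim. In the second claim, unbiasedness is
Theorem~\ref{t:unbiased}. Moreover $R=d$, so the nonnegative variable
$L(\w_\pi^*)-L^*$ has mean at most $\epsilon\delta L^*$. If $L^*=0$, it vanishes
almost surely. Otherwise it exceeds $\epsilon L^*$ with probability at most
$\delta$, by Markov's inequality.
\end{proof}

Condition \eqref{eq:size} with $C=13$ implies the condition of
Corollary~\ref{c:main}, so this is the full statement of~\cite{dwh18}. Approximate
leverage scores need no extra work: if $q_i\ge l_i/(\kappa d)$ for all $i$, then
$R\le\kappa d$, and the sufficient sample size is multiplied by $\kappa$.

\subsection{Lower bound for the expected loss}

The exponential term in Theorem~\ref{t:loss} has the right form, up to the constant
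in the exponent. The design below is, up to signs and a change of basis, the one
used in~\cite{rbs26} to attain their bound for standard volume sampling.

\begin{proposition}\label{p:lower}
Let $n=d+1$, let all entries of $\y$ equal $1/\sqrt n$, and let the columns of $\X$
be an orthonormal basis of $\y^\perp$. For every $k\ge d$, leveraged volume sampling
has $F_k\ge d\,e^{-(k-d)/d}L^*$.
\end{proposition}

\begin{proof}
Here $L^*=1$ and $\X\X^\top=\I-\y\y^\top$, so $q$ is uniform. A sequence of positive
probability has rank $d$ and therefore misses at most one row. If it misses row $i$,
the other $d$ rows are fitted exactly, and $\X\w_\pi^*-\y$ is supported on
coordinate $i$. Its inner product with $\y$ is $-1$, so the loss is $d+1$.

Let $p_{k,i}$ be the probability of missing row $i$ at size $k$. For $k>d$, multiply
$\sum_tD_{-t}=(k-d)D$ by the indicator of this event and apply $\E_q$. By
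\eqref{eq:Z}, we get $p_{k,i}=(1-\frac1n)\,p_{k-1,i}$. As $\sum_ip_{d,i}=1$, some row
is missed with probability $(1+\frac1d)^{-(k-d)}\ge e^{-(k-d)/d}$, and the excess
loss is then $d$.
\end{proof}

\section{Conclusion}\label{s:conclusion}

The loss bound for leveraged volume sampling reduces to one scalar recursion, and
each part of the sample size has its own source there. The $d\log d$ part is the
number of steps in which a contraction by $1-\frac1{2d}$ removes the initial excess
loss $dL^*$. The $d/\epsilon$ part comes from the training error \eqref{eq:train}.
The distribution itself is unchanged, so the sampling algorithms
of~\cite{dwh18,dwh22} apply as they stand.

It was conjectured in~\cite{dwh18} that some variant of volume sampling reaches
expected loss $(1+\epsilon)L^*$ with $O(d/\epsilon)$ responses. If bias is allowed,
this sample size is achieved by the method of Chen and Price~\cite{cp19}. By
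Proposition~\ref{p:lower}, leveraged volume sampling itself needs $k\ge d+d\ln d$
even for expected loss $2L^*$. Our results leave the conjecture open for other
variants.

\end{document}
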